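# Augmentation graphs with non-vanishing noise converge to diffusions that jump across the medial axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistency theory of Li and Neuman asks the augmentation noise to be much smaller than the width of the edge weights, and its target is a weighted Laplace–Beltrami operator. We determine how large the noise can be when their weights are rescaled to have constant degrees. For noise above the sample spacing, the spectrum converges with no relation between noise and width. The weights may be estimated from the data, and with enough augmentations the width may lie arbitrarily far below the sample spacing. If the noise vanishes, however slowly, the limit is a weighted Laplace–Beltrami operator. Otherwise the limit acquires an explicit jump term carried by the medial axis. This term is absent exactly when every Euclidean ball meets the manifold in a connected set, which among closed curves holds only for round circles. An example shows that the jumps can make the leading eigenvectors orthogonal to the eigenfunctions they are meant to estimate.

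## 1 Introduction

Contrastive learning extracts features from unlabeled data by asking perturbed copies of a datum to have similar representations. HaoChen et al. (2021) made this a spectral problem. Two augmented points are joined according to how likely they are to share a natural parent, and the optimal features are the leading eigenvectors of the resulting *augmentation graph*.

Li and Neuman (2025) studied this graph for $N$ natural data points on an $m$-dimensional manifold $\mathcal M\subset\mathbb R^d$. Their model separates two scales that had previously been equal: the size $\varepsilon_{\rm p}$ of the Gaussian augmentations and the width $\varepsilon_{\rm w}$ of the edge weights. Their analysis has three restrictions. First, it requires $\varepsilon_{\rm p}\ll\varepsilon_{\rm w}\to0$, whereas augmentations in practice have a fixed size. Second, the graph scale is bounded below by a power of $N$. Finally, the weights are expectations under the unknown data distribution, and the analysis of their Monte Carlo version is left open.

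We ask how far these restrictions can be lifted. If $\varepsilon_{\rm p}\gg\varepsilon_{\rm w}$, all raw weights at a typical vertex are exponentially small, so we rescale the vertices to equalize the degrees. We then let $\varepsilon_{\rm w}\to0$ and $\varepsilon_{\rm p}\to\sigma\in[0,\infty)$. For $\sigma>0$, the limiting Dirichlet energy is
$$
\int_{\mathbb R^d}\big\langle \nabla Q\,\nabla f(Q),\nabla f(Q)\big\rangle\,p\,dy\;+\;\int_\Sigma\frac{\big(f(Q^+)-f(Q^-)\big)^2}{|Q^+-Q^-|}\,p\,d\mathcal H^{d-1}. \tag{1.1}
$$
Here $p$ is the density of the augmented data, $Q$ is the nearest-point projection onto $\mathcal M$, and $\Sigma$ is the regular part of the medial axis, whose points have two nearest points $Q^\pm$.

The second term has a simple origin. Only a fraction of order $\varepsilon_{\rm w}^2$ of the augmented points is ambiguous between two parts of $\mathcal M$. The Laplacian is multiplied by $\varepsilon_{\rm w}^{-2}$, so these points contribute at the same order as all the others together.

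Our contributions concern manifold learning, and our method comes from convex analysis.

**Manifold learning.** For clean samples, spectral convergence is known with good rates (Calder and García Trillos, 2022; García Trillos et al., 2025). Ageev and Aizenbud (2026) allow bounded noise that is small compared with the bandwidth, and treat noise in a fixed tube by denoising first. Constant-degree, or bistochastic, scaling was analyzed by Marshall and Coifman (2019) and Wormell and Reich (2021), and under high-dimensional noise by Landa and Cheng (2022) and Cheng and Landa (2022). Monte Carlo weights of our form appear in Shen and Wu (2020), with many landmarks in each bandwidth ball.

In all of these works the limit is a differential operator. Nonlocal limits are expected when the bandwidth does not shrink (Ting et al., 2011). To our knowledge, two features of the present result are new: a nonlocal limit at vanishing bandwidth, and convergence of the Monte Carlo graph with no lower bound on the bandwidth in terms of $N$.

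**Convex analysis.** We write the graph energy as a conditional variance and compare it with the Hessian of a convex potential through the Cramér–Rao inequality. Covariance formulas for such Hessians, and lower bounds on conditional variances, are familiar in entropic optimal transport (Chewi and Pooladian, 2023; Delalande, 2022). For a finite set in place of $\mathcal M$, the second term of (1.1) is the Hessian of the semi-discrete Kantorovich functional (Kitagawa et al., 2019). The condition under which it vanishes is a one-sided form of the spherical two-piece property of Banchoff (1970).

Our theorems are asymptotic, with $d$ fixed, and give no rates. They require a number of augmented points polynomial in $1/\varepsilon_{\rm w}$, with an exponent that depends only on $m$ and that we have not optimized.

### 1.1 An illustration

Let $\mathcal M$ be the ellipse $(\alpha\cos t,\beta\sin t)$ with $\alpha>\beta$, and put $c_0=(\alpha^2-\beta^2)/\alpha$. The point $(c_0\cos t,0)$ has the two nearest points with parameters $\pm t$. The second term of (1.1) is therefore
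$$
\frac{c_0}{2\beta}\int_0^\pi\big(f(t)-f(-t)\big)^2\,p(c_0\cos t,0)\,dt .
$$
The limiting process diffuses along the ellipse and also jumps to its mirror image, for every $\sigma>0$.

### 1.2 Outline

Section 2 defines the graph, and Section 3 the limit operator and the asymptotic regime. Section 4 states the three main results, which are proved in Sections 5, 6 and 7. The appendices contain the concentration and geometric estimates.

## 2 Preliminary

### 2.1 Augmented data and the rescaled graph Laplacian

Let $\mathcal M\subset\mathbb R^d$ be a smooth, closed, connected submanifold of dimension $1\le m<d$, with volume measure $\mathcal V$. Let $\mu=\rho\,\mathcal V$ be a probability measure with $\rho\in C^2(\mathcal M)$ positive. The natural data $x_1,\dots,x_N$ are i.i.d. from $\mu$, with empirical measure $\mu_N$. We abbreviate
$$
s:=\varepsilon_{\rm p},\qquad h:=\varepsilon_{\rm w}.
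$$
Each natural datum is augmented $J$ times by adding independent $\mathcal N(0,s^2I)$ vectors. This gives $n=JN$ points $\bar x_i$, with empirical measure $\vartheta_n$. The edge weights are
$$
\omega(y,y')=\int\kappa(x,y)\kappa(x,y')\,d\mu_*(x),\qquad \kappa(x,y)=e^{-|x-y|^2/(2h^2)} .
$$
We allow either $\mu_*=\mu$, which gives the weights of Li and Neuman, or $\mu_*=\mu_N$, which gives their Monte Carlo version. All edges are kept.

The matrix $\omega(\bar x_i,\bar x_j)$ is symmetric with positive entries. Hence there are unique $b_1,\dots,b_n>0$ (Sinkhorn, 1964) such that
$$
\frac1n\sum_{j=1}^n b_ib_j\,\omega(\bar x_i,\bar x_j)=1\qquad\text{for all } i. \tag{2.1}
$$
The graph Laplacian is
$$
\mathcal L_Nv(\bar x_i)=\frac1{nh^2}\sum_{j=1}^n b_ib_j\,\omega(\bar x_i,\bar x_j)\big(v(\bar x_i)-v(\bar x_j)\big). \tag{2.2}
$$
Under (2.1), the normalized and unnormalized Laplacians coincide. At the population level with $s=h$, this scaling gives the normalized adjacency operator of HaoChen et al. (2021).

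**Remark 1.** Li and Neuman take $h=\varepsilon^\tau$ with $\tau>2$, delete edges longer than $\varepsilon$, and use the prefactor $(nh^m\varepsilon^{m+2})^{-1}$ with $b_i=1$. That prefactor cannot be retained. Completing the square gives $\omega(y,y')\le Ch^me^{-|y-y'|^2/(4h^2)}$ when $\mu_*=\mu$, so the effective bandwidth is $h$ and not $\varepsilon$. For $J=1$ and Lipschitz $f$, their operator consequently satisfies
$$
\mathbb E|\mathcal L_{\rm aug}f(\bar x_1)|\le C_f\,h^{m+1}\varepsilon^{-m-2}\to0 .
$$
Their pointwise limit therefore does not hold as normalized. We use their model but none of their theorems.

### 2.2 Convention and quoted facts

**Notation.** We write $\gamma_s$ for the density of $\mathcal N(0,s^2I)$, $\gamma=\gamma_1$, and $\Pi_x$ for the orthogonal projection onto $T_x\mathcal M$. Distances and balls are Euclidean. Constants $C,c>0$ may depend on $\mathcal M,\rho,\sigma$ and an upper bound for $s$. Constants and $o(1)$ terms are deterministic.

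**Quoted facts.** Besides textbook results, we use the following.

- **(F1)** A smooth map sends the set where its differential has rank at most $r$ to a set of Hausdorff dimension at most $r$ (Federer, 1969, 3.4.3).
- **(F2)** The distributional derivative of a $BV_{\rm loc}(\mathbb R^d)$ function gives no mass to $\mathcal H^{d-1}$-null sets (Ambrosio et al., 2000, Lemma 3.76).
- **(F3)** For $\phi\in C^1(\mathcal M)$, a constant multiple $G$ of the maximal function of $|\nabla\phi|$ satisfies $|\nabla\phi|\le G$, $\|G\|_{L^2}\le C\|\nabla\phi\|_{L^2}$, and $|\phi(x)-\phi(x')|\le|x-x'|(G(x)+G(x'))$ for all $x,x'$ (Hajłasz, 1996, applied in charts).

## 3 Setup

### 3.1 Setting for the limit operator

Call a nearest point $x\in\mathcal M$ of $y\in\mathbb R^d$ *nondegenerate* if the Hessian of $|\cdot-y|^2$ on $\mathcal M$ is positive definite at $x$. Let $\Omega$ and $\Sigma$ be the sets of points with exactly one and exactly two nearest points, respectively, all nondegenerate. Denote these nearest points by $Q(y)$ on $\Omega$ and $Q^\pm(y)$ on $\Sigma$, and put
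$$
\mathsf e=\frac{Q^+-Q^-}{|Q^+-Q^-|}.
$$
No formula below depends on the labeling $\pm$.

**Lemma 2.** *The sets $\Omega$ and $\Omega\cup\Sigma$ are open, and $\mathbb R^d\setminus(\Omega\cup\Sigma)$ is $\mathcal H^{d-1}$-null. The set $\Sigma$ is empty or a smooth hypersurface with normal $\mathsf e$. The map $Q$ is smooth on $\Omega$ and up to each side of $\Sigma$, with trace $Q^+$ on the side into which $\mathsf e$ points.*

This belongs to the classical theory of the cut locus (see Mantegazza and Mennucci, 2003). We include a proof in Appendix B.

For a normal vector $v$ at $x$ with $x+v\in\Omega$ and $Q(x+v)=x$, one has
$$
\nabla Q(x+v)=(I-S_v)^{-1}\Pi_x, \tag{3.1}
$$
where $S_v$ is the shape operator. Moreover, $Q$ is almost everywhere the gradient of the convex function
$$
\psi(y)=\max_{x\in\mathcal M}\big(\langle x,y\rangle-\tfrac12|x|^2\big)=\tfrac12|y|^2-\tfrac12\operatorname{dist}(y,\mathcal M)^2 .
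$$
Thus $Q$, and every $C^1$ function of $(Q(y),y)$, belongs to $BV_{\rm loc}$. By Lemma 2 and (F2), the derivatives of these functions can be computed on $\Omega\cup\Sigma$, where they are piecewise smooth. In particular,
$$
DQ=\nabla Q\,dy+|Q^+-Q^-|\,\mathsf e\otimes\mathsf e\;\mathcal H^{d-1}|_\Sigma=:H\,\mathfrak m,\qquad \mathfrak m:=\operatorname{tr}DQ .
$$
The matrix $H$ is positive semidefinite with trace one, and $H=\mathsf e\otimes\mathsf e$ on $\Sigma$. Since $Q$ is bounded, $\mathfrak m$ gives uniformly bounded mass to unit cubes.

For $f\in C^1(\mathcal M)$, the same computation gives
$$
D(f\circ Q)=H\zeta_f\,\mathfrak m,\qquad 
\zeta_f:=\begin{cases}\nabla f(Q)&\text{on }\Omega,\\[2pt] \dfrac{f(Q^+)-f(Q^-)}{|Q^+-Q^-|}\,\mathsf e&\text{on }\Sigma.\end{cases} \tag{3.2}
$$
For $\sigma>0$, let $p=\mu*\gamma_\sigma$, let $\nu_\sigma=Q_\#(p\,dy)$, and define
$$
E_\sigma(f)=\int\langle H\zeta_f,\zeta_f\rangle\,p\,d\mathfrak m .
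$$
This is the energy (1.1). For $\sigma=0$, set $\nu_0=\mu$ and $E_0(f)=\int|\nabla f|^2d\mu$.

**Proposition 3.** *Let $\sigma>0$. Then $c\,\mathcal V\le\nu_\sigma\le C\,\mathcal V$, and the upper bound is uniform over bounded sets of $\sigma$. For $f\in H^1(\mathcal M)$, the field $\zeta_f$ is defined $\mathfrak m$-almost everywhere, (3.2) holds, and*
$$
c\|\nabla f\|_{L^2}^2\le E_\sigma(f)\le\int|\zeta_f|^2p\,d\mathfrak m\le C\|\nabla f\|_{L^2}^2 .
$$

The proof is in Appendix B. It follows that $E_\sigma$, with domain $H^1(\mathcal M)$, defines a self-adjoint operator $\Delta_\sigma$ on $L^2(\nu_\sigma)$ with compact resolvent. In particular, $\Delta_0f=-\rho^{-1}\operatorname{div}(\rho\nabla f)$.

### 3.2 Setting for spectral convergence

**Assumption 4 (Parameters).** As $N\to\infty$,
$$
h\to0,\qquad s\to\sigma\in[0,\infty),\qquad \frac{Ns^m}{\log N}\to\infty,\qquad n\ge h^{-(9m+7)} .
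$$

Nothing is assumed about $s/h$. For any $h$, the last condition can be met by increasing $J$, without new natural data.

**Setting 1.** The data and $\mathcal L_N$ are as in Section 2.1, with either choice of $\mu_*$, and Assumption 4 holds. The eigenvalues of $\mathcal L_N$ are $\hat\lambda_1\le\hat\lambda_2\le\cdots$, with eigenvectors $\hat f_l$ orthonormal in $L^2(\vartheta_n)$. The eigenvalues of $\Delta_\sigma$ are $\lambda_1\le\lambda_2\le\cdots$.

## 4 Main results

**A spectral convergence result.** The first theorem identifies the limit for every $\sigma\ge0$. It is proved in Section 5.

**Theorem 5.** *In Setting 1, fix $l\in\mathbb N$. Then, in probability, $\hat\lambda_l\to\lambda_l$ and*
$$
\min\Big\{\|\hat f_l-f\circ Q\|_{L^2(\vartheta_n)}:\ \Delta_\sigma f=\lambda_lf,\ \|f\|_{L^2(\nu_\sigma)}=1\Big\}\to0 .
$$

**A characterization of locality.** Call $E_\sigma$ *local* if its bilinear form vanishes on pairs of smooth functions with disjoint supports. The second theorem, proved in Section 6, shows that locality depends only on $\mathcal M$.

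**Theorem 6.** *For every $\sigma>0$ and every $\rho$, the following are equivalent:*

1. *$E_\sigma$ is local;*
2. *$\Sigma=\emptyset$;*
3. *the intersection of $\mathcal M$ with every closed ball is connected or empty.*

*If these conditions fail, then no operator $-w_1^{-1}\operatorname{div}(w_2\nabla\,\cdot\,)$, with positive $C^2$ weights and any smooth Riemannian metric, has the eigenvalues and eigenspaces of $\Delta_\sigma$. For $m=1$, the conditions hold only for round circles.*

Round spheres and tori of revolution satisfy condition 2, while a dumbbell violates condition 3. Together, Theorems 5 and 6 give the exact noise condition in Setting 1: *the spectral limit is a weighted Laplace–Beltrami operator for every data manifold if and only if $\varepsilon_{\rm p}\to0$.*

**A lower bound for the eigenvector error.** The last theorem, proved in Section 7, shows that the jumps can determine which features are learned.

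**Theorem 7.** *Fix $\sigma>0$ and an integer $k\ge2$. In Setting 1, let $\mu$ be uniform on the curve*
$$
\mathcal M=\{(\cos kt,\ \sin kt,\ \delta\cos t,\ \delta\sin t):t\in\mathbb R/2\pi\mathbb Z\},
$$
*where $\delta>0$ is fixed and sufficiently small in terms of $k$ and $\sigma$. Let $2\le l\le2k-1$. Then every eigenfunction of $\Delta_\sigma$ for $\lambda_l$ is $2\pi/k$-periodic in $t$. Moreover, if $\varphi$ is an $l$th Laplace–Beltrami eigenfunction of $\mathcal M$, normalized in $L^2(\mu)$, then in probability*
$$
\|\hat f_l-\varphi\circ Q\|_{L^2(\vartheta_n)}\to\sqrt2 .
$$

The spectral embedding thus merges the $k$ strands of the curve, although the weights resolve them since $h/\delta\to0$. This is due entirely to the jumps, because by symmetry the first term of (1.1) is a multiple of the Laplace–Beltrami energy. Changing the weights in the target operator does not help. By Courant's theorem its second eigenfunction has two nodal domains, whereas a second eigenfunction of $\Delta_\sigma$ has at least $2k$.

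## 5 Spectral convergence of the rescaled graph Laplacian

### 5.1 From augmentation graph to conditional variance

Define
$$
a(x)=\frac1n\sum_jb_j\kappa(x,\bar x_j),\qquad\tilde\mu=a\,\mu_*,\qquad Z(y)=\int\kappa(x,y)\,d\tilde\mu(x),\qquad\pi_x(y)=\frac{\kappa(x,y)}{Z(y)} .
$$
Equation (2.1) says that $b_i=1/Z(\bar x_i)$, so $a(x)=\int\pi_x\,d\vartheta_n$. For each $y$, the measure $P_y(dx)=\pi_x(y)\,\tilde\mu(dx)$ is a probability measure. Hence so is $a\tilde\mu=a^2\mu_*$, and Cauchy–Schwarz gives $\tilde\mu(\mathcal M)\le1$.

For $f\in L^2(\mu_*)$, put
$$
Pf(y)=\int f\,dP_y,\qquad g_f(y)=\frac{\operatorname{Var}_{P_y}(f)}{h^2}=\frac1{2h^2}\iint(f(x)-f(x'))^2\,P_y(dx)P_y(dx'),
$$
$$
\|f\|_N^2=\int f^2a\,d\tilde\mu=\int P(f^2)\,d\vartheta_n,\qquad \mathcal E_N(f)=\int g_f\,d\vartheta_n .
$$
The map $P:L^2(a\tilde\mu)\to L^2(\vartheta_n)$ is a contraction with adjoint $P^*v(x)=a(x)^{-1}\int v\,\pi_x\,d\vartheta_n$. Substitution in (2.2) gives $\mathcal L_N=h^{-2}(I-PP^*)$, while $\mathcal E_N$ is the quadratic form of $h^{-2}(I-P^*P)$.

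These two operators have the same eigenvalues below $h^{-2}$, with multiplicity. For such eigenvalues,
$$
\hat f_l=(1-h^2\hat\lambda_l)^{-1/2}Pf_{N,l}, \tag{5.1}
$$
where the $f_{N,l}$ are orthonormal eigenfunctions of $\mathcal E_N$ for the norm $\|\cdot\|_N$.

The next proposition, proved in Appendix A, contains the concentration estimates. Write $\hat p=\mu_N*\gamma_s$.

**Proposition 8.** *There are events $\mathcal A_N$ with $\mathbb P(\mathcal A_N)\to1$ on which the following hold.*

*(a) There are a probability measure $\mu'$ and a Borel map $T:\mathcal M\to\mathcal M$ with $T_\#\mu'=\mu_N$, $\|d\mu'/d\mu-1\|_\infty=o(1)$, and $\sup_x|T(x)-x|=o(s)$.*

*(b) For each fixed $r>0$ and all large $N$, $\tilde\mu(B(x,r))\ge c_rh^m$ for every $x\in\mathcal M$.*

*(c) Uniformly over $f\in L^2(\mu_*)$,*
$$
\Big|\mathcal E_N(f)-\int g_f\,\hat p\Big|\le o(1)\big(\mathcal E_N(f)+\|f\|_N^2\big),\qquad\int P(f^2)\,\hat p=(1+o(1))\|f\|_N^2 .
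$$

From now on we argue deterministically along an arbitrary sequence of outcomes in $\mathcal A_N$.

### 5.2 From conditional variance to a convex potential

Let $\psi_N(y)=\frac12|y|^2+h^2\log Z(y)$ and $H_N=D^2\psi_N$. With $X\sim P_y$, differentiation gives
$$
\nabla\psi_N=\mathbb EX,\qquad H_N=h^{-2}\operatorname{Cov}(X),\qquad\nabla Pf=h^{-2}\operatorname{Cov}(f(X),X).
$$
Thus $\psi_N$ is convex and $|\nabla\psi_N|\le C$. For Lipschitz $\phi$ and every cube $K$ of side $r$,
$$
g_\phi\le\operatorname{Lip}(\phi)^2\operatorname{tr}H_N,\qquad\int_K\operatorname{tr}H_N\,dy\le Cr^{d-1}, \tag{5.2}
$$
where the second bound follows from the divergence theorem. Cauchy–Schwarz gives the Cramér–Rao inequality $\langle\xi,\nabla Pf\rangle^2\le g_f\langle H_N\xi,\xi\rangle$, and therefore
$$
g_f\ge2\langle\xi,\nabla Pf\rangle-\langle H_N\xi,\xi\rangle\qquad(\xi\in\mathbb R^d). \tag{5.3}
$$

Along a $C^2$ curve $\mathsf c:[0,1]\to\mathbb R^d$, integration by parts gives
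$$
\int_0^1\langle H_N\dot{\mathsf c},\dot{\mathsf c}\rangle\,dt=\big[\langle\nabla\psi_N,\dot{\mathsf c}\rangle\big]_0^1-\int_0^1\langle\nabla\psi_N,\ddot{\mathsf c}\rangle\,dt .
$$
Combining this with Cramér–Rao and Cauchy–Schwarz in $t$, we obtain
$$
|Pf(\mathsf c(1))-Pf(\mathsf c(0))|^2\le C\big(\|\dot{\mathsf c}\|_\infty+\|\ddot{\mathsf c}\|_\infty\big)\int_0^1g_f(\mathsf c(t))\,dt . \tag{5.4}
$$
The constant is independent of $h$ and $\tilde\mu$. This is why no connectivity condition on $h$ is needed.

Write $D=\operatorname{dist}(y,\mathcal M)$. Proposition 8(b) and $\tilde\mu(\mathcal M)\le1$ give
$$
c_rh^me^{-(D+r)^2/(2h^2)}\le Z(y)\le e^{-D^2/(2h^2)} .
$$
Consequently, uniformly in $y$,
$$
P_y\{x:|x-y|\ge\operatorname{dist}(y,\mathcal M)+2r\}\le C_rh^{-m}e^{-r^2/h^2}. \tag{5.5}
$$
In particular, $P\phi\to\phi\circ Q$ locally uniformly on $\Omega$ for continuous $\phi$. The bounds on $Z$ also give $\psi_N\to\psi$ locally uniformly. Together with (5.2), this yields
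$$
H_N\,dy\rightharpoonup H\,\mathfrak m\quad\text{as Radon measures}. \tag{5.6}
$$

We next lift the problem to a space that does not degenerate as $s\to0$. On $\mathcal M\times\mathbb R^d$, define
$$
\Gamma=\mu\otimes\gamma,\qquad \Gamma_N(dx,dz)=\gamma(z-v_N(x))\,\mu'(dx)\,dz,\qquad v_N(x)=\frac{T(x)-x}{s}.
$$
The map $(x,z)\mapsto x+sz$ sends $\Gamma_N$ to $\hat p\,dy$. By Proposition 8(a),
$$
\frac{d\Gamma_N}{d\Gamma}\to1\ \text{ locally uniformly},\qquad\Gamma_N\le Ce^{-|z|^2/4}\,\mu(dx)\,dz . \tag{5.7}
$$

Finally, suppose $\sigma=0$ and let $\xi$ be a $C^1$ tangent field on $\mathcal M$. For fixed $z$, (5.5) gives $\nabla\psi_N(x+sz)\to x$ uniformly in $x$. Integration by parts on $\mathcal M$ then shows that
$$
\int\langle H_N(x+sz)\xi,\xi\rangle\,d\mu(x)=-\sum_{j=1}^d\int\partial_j\psi_N(x+sz)\operatorname{div}(\rho\,\xi^j\xi)\,d\mathcal V\;\longrightarrow\;\int|\xi|^2d\mu . \tag{5.8}
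$$
The left side is also bounded uniformly in $z$ and $N$.

### 5.3 Proof of Theorem 5

Say that $f_N\to f$ *strongly* if $\|f_N-\phi\|_N\to\|f-\phi\|_{L^2(\nu_\sigma)}$ for all $\phi\in C^2(\mathcal M)$. By Proposition 8(c), (5.5) and (5.7), we have $\|\phi\|_N\to\|\phi\|_{L^2(\nu_\sigma)}$. Polarization and approximation by $C^2$ functions show that inner products of strongly convergent sequences converge.

The following two propositions are proved in Sections 5.4 and 5.5.

**Proposition 9.** *For $\phi\in C^2(\mathcal M)$, we have $\limsup_N \mathcal E_N(\phi)\le E_\sigma(\phi)$.*

**Proposition 10.** *If $\|f_N\|_N^2+\mathcal E_N(f_N)$ is bounded, then a subsequence converges strongly to some $f\in H^1(\mathcal M)$ with $E_\sigma(f)\le\liminf_N\mathcal E_N(f_N)$.*

On a finite-dimensional subspace of $C^2(\mathcal M)$, Proposition 9 shows that the forms $\mathcal E_N$ are bounded and that every limit point is at most $E_\sigma$. Since $C^2$ is dense in $H^1$, the min–max principle gives $\limsup\hat\lambda_j\le\lambda_j$ for every $j$.

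By Proposition 10, every subsequence has a further subsequence along which $f_{N,j}\to f_j$ strongly for all $j\le l$. The limits are orthonormal and satisfy
$$
E_\sigma(f_j)\le\liminf\hat\lambda_j\le\lambda_j .
$$
Suppose inductively that $f_1,\dots,f_{j-1}$ are eigenfunctions for $\lambda_1,\dots,\lambda_{j-1}$. Orthogonality forces $E_\sigma(f_j)\ge\lambda_j$. Hence equality holds, $f_j$ is an eigenfunction for $\lambda_j$, and $\hat\lambda_j\to\lambda_j$. Since the outcomes in $\mathcal A_N$ were arbitrary, the eigenvalues converge in probability.

For the eigenvectors, let $\varphi_1,\dots,\varphi_r$ be an orthonormal basis of the eigenspace of $\lambda_l$. Fix $\eta>0$ and choose $\phi_i\in C^2$ with $\|\phi_i-\varphi_i\|_{L^2(\nu_\sigma)}\le\eta$. Use the preceding paragraph, (5.1), and the fact that $P$ is a contraction. For large $N$, every outcome in $\mathcal A_N$ then admits a unit vector $\alpha\in\mathbb R^r$ with
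$$
\Big\|\hat f_l-\sum_i\alpha_iP\phi_i\Big\|_{L^2(\vartheta_n)}\le2\sqrt r\,\eta .
$$

Each augmented point has law $\mu*\gamma_s$. This law converges weakly to a measure concentrated on the open set $\Omega$, so (5.5) gives
$$
\mathbb E\big[\mathbf 1_{\mathcal A_N}\|P\phi_i-\phi_i\circ Q\|^2_{L^2(\vartheta_n)}\big]\to0 .
$$
The uniform bound on $\nu_s$ in Proposition 3 gives $\mathbb E\|(\phi_i-\varphi_i)\circ Q\|^2_{L^2(\vartheta_n)}\le C\eta^2$. Markov's inequality completes the proof, since $\eta$ is arbitrary. ∎

### 5.4 Proof of Proposition 9

By Proposition 8(c), it suffices to bound $\limsup\int g_\phi\,\hat p$.

**The case $\sigma>0$.** Here $\hat p\to p$ locally uniformly and $\hat p\le Ce^{-c|y|^2}$. By (5.2), the contribution of large $|y|$ is uniformly small. By (5.2) and (5.6), every subsequential limit of the measures $g_\phi\,dy$ has the form $\theta\,\mathfrak m$ with $\theta$ bounded. It remains to prove that $\theta\le\langle H\zeta_\phi,\zeta_\phi\rangle$ holds $\mathfrak m$-almost everywhere.

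Almost every point for $\mathfrak m$ lies in $\Omega\cup\Sigma$ and is an $\mathfrak m$-Lebesgue point of both $\theta$ and $H$. Fix such a point $y_0$ and $\eta>0$. With $\zeta=\zeta_\phi(y_0)$, set
$$
B=\begin{cases}\zeta\otimes\zeta+\eta I,&y_0\in\Omega,\\ \zeta\otimes\zeta+\eta I+\Lambda\,(I-\mathsf e\otimes\mathsf e),&y_0\in\Sigma,\end{cases}
$$
where $\mathsf e=\mathsf e(y_0)$. We claim that, for $\Lambda$ large enough,
$$
(\phi(x)-\phi(x'))^2\le\langle B(x-x'),x-x'\rangle \tag{5.9}
$$
for all $x,x'\in\mathcal M$ in a neighborhood of the set of nearest points of $y_0$. There are three cases.

- If $y_0\in\Omega$, then $\phi(x)-\phi(x')=\langle\zeta,x-x'\rangle+o(|x-x'|)$ as $x,x'\to Q(y_0)$, which gives (5.9).
- If $y_0\in\Sigma$, then (5.9) is strict at $(Q^+,Q^-)$, so it holds for nearby pairs.
- Suppose $y_0\in\Sigma$ and both points are near the same $Q^\pm$. The vector $y_0-Q^\pm$ is normal to $\mathcal M$ at $Q^\pm$, and $\langle\mathsf e,y_0-Q^\pm\rangle=\mp\frac12|Q^+-Q^-|\ne0$. Hence $\mathsf e$ is not tangent there, and short chords make an angle with $\mathbb R\mathsf e$ that is bounded below. A large $\Lambda$ gives (5.9).

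By (5.5) and (5.9), we have $g_\phi\le\operatorname{tr}(BH_N)+o(1)$ uniformly near $y_0$. By (5.6), $\theta\le\operatorname{tr}(BH)$ almost everywhere near $y_0$. At the Lebesgue point,
$$
\theta(y_0)\le\operatorname{tr}(BH(y_0))=\langle H(y_0)\zeta,\zeta\rangle+\eta .
$$
The term containing $\Lambda$ disappears because $H=\mathsf e\otimes\mathsf e$ on $\Sigma$. Now let $\eta\to0$.

**The case $\sigma=0$.** Given $\eta>0$, choose $r>0$ so that, for all $x\in\mathcal M$ and $x',x''\in\mathcal M\cap B(x,4r)$,
$$
(\phi(x')-\phi(x''))^2\le\langle\nabla\phi(x),x'-x''\rangle^2+\eta\,|\Pi_x(x'-x'')|^2 .
$$
Uniformly for $s|z|\le r$, (5.5) gives
$$
g_\phi(x+sz)\le\langle H_N(x+sz)\nabla\phi(x),\nabla\phi(x)\rangle+\eta\operatorname{tr}\big(\Pi_xH_N(x+sz)\big)+o(1).
$$
Apply (5.8) to $\nabla\phi$ and to the columns of $\Pi_x$. By (5.7) and dominated convergence in $z$, the $\Gamma_N$-integral over this region is at most $E_0(\phi)+C\eta+o(1)$.

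By (5.2), the integral of $z\mapsto g_\phi(x+sz)$ over a unit cube is at most $C_\phi/s$. The region $s|z|>r$ therefore contributes at most $C_\phi s^{-1}e^{-cr^2/s^2}\to0$. Letting $\eta\to0$ finishes the proof. ∎

### 5.5 Proof of Proposition 10

Pass to a subsequence along which $\mathcal E_N(f_N)$ tends to its lower limit $E$. Set
$$
U_N(x,z)=Pf_N(x+sz),\qquad G_N(x,z)=g_{f_N}(x+sz).
$$
By Proposition 8(c), $\int U_N^2\,d\Gamma_N$ is bounded and $\int G_N\,d\Gamma_N\to E$.

**Local compactness.** Work on a compact part of a chart of $\mathcal M\times\mathbb R^d$. A short segment with displacement $v$ is sent by $(x,z)\mapsto x+sz$ to a curve with $\|\dot{\mathsf c}\|_\infty+\|\ddot{\mathsf c}\|_\infty\le C|v|$. Integrating (5.4) over the starting point and using (5.7) gives, locally,
$$
\|U_N(\cdot+v)-U_N\|_{L^2}^2\le C|v| .
$$
For displacements in $z$ alone, the bound is $Cs|v|$. By the Kolmogorov–Riesz theorem, a subsequence satisfies $U_N\to U$ in $L^2_{\rm loc}(\Gamma)$.

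**Tails.** Fix $x$ and a ray in $z$ starting at $v_N(x)$, parametrized by arclength $t$. Along it, (5.4) gives
$$
U_N(t)^2\le2U_N(t_0)^2+C\int_{t_0}^tG_N\qquad(t\ge t_0).
$$
Average over $t_0\in[1,2]$, multiply by $w(t)=t^{d-1}e^{-t^2/2}$, and integrate over $t>R\ge2$. Fubini's theorem yields
$$
\int_R^\infty U_N^2\,w\le\delta_R\int_1^\infty(U_N^2+G_N)\,w,\qquad\delta_R=C\sup_{t\ge1}\frac1{w(t)}\int_{\max(t,R)}^\infty w .
$$
Here $\delta_R\to0$ as $R\to\infty$. Integrating over rays and over $x$ gives $\int_{|z|>R+1}U_N^2\,d\Gamma_N\le C\delta_R$.

Now let $\phi\in C^2(\mathcal M)$. Apply Proposition 8(c) and the identity $P(f^2)=(Pf)^2+h^2g_f$ to $f_N-\phi$, whose energy is bounded. Local convergence, the tail bound and (5.5) give
$$
\|f_N-\phi\|_N^2\to\int\big(U(x,z)-\phi(Q(x+\sigma z))\big)^2\,d\Gamma .
$$
It therefore remains to show that $U(x,z)=f(Q(x+\sigma z))$ for some $f\in H^1(\mathcal M)$ with $E_\sigma(f)\le E$.

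**The case $\sigma=0$.** The translation bound $Cs|v|$ shows that $U(x,z)=f(x)$ is independent of $z$. Apply (5.3) at $x+sz$ with a $C^1$ tangent field $\xi(x)$, and integrate over $|z|\le R$ against $\Gamma$. Integrate by parts in $x$, use (5.7) and (5.8), and let $N\to\infty$ and then $R\to\infty$. This gives
$$
-2\int f\operatorname{div}(\rho\xi)\,d\mathcal V-\int|\xi|^2d\mu\le E .
$$
Taking the supremum over $\xi$ shows that $f\in H^1$ and $E_0(f)\le E$.

**The case $\sigma>0$.** The translation argument also gives, along a subsequence, $Pf_N\to u$ in $L^2_{\rm loc}(\mathbb R^d)$. Then $U(x,z)=u(x+\sigma z)$. For $\xi\in C_c^1(\mathbb R^d;\mathbb R^d)$, multiply (5.3) by $p$ and integrate over the support of $\xi$. There $\hat p/p\to1$ uniformly, so (5.6) gives
$$
-2\int u\operatorname{div}(p\xi)\,dy-\int\langle H\xi,\xi\rangle\,p\,d\mathfrak m\le E . \tag{5.10}
$$
For $\xi$ supported in $\Omega$, optimizing over scalar multiples of $\xi$ yields
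$$
\Big(\int u\operatorname{div}(p\xi)\,dy\Big)^2\le E\int\langle\nabla Q\,\xi,\xi\rangle\,p\,dy .
$$
Thus $u\in H^1_{\rm loc}(\Omega)$. By (3.1), its derivatives along the fibers of $Q$ vanish.

The map $y\mapsto(Q(y),y-Q(y))$ is a diffeomorphism from $\Omega$ onto an open subset of the normal bundle whose fibers are star-shaped about zero. Hence $u=f\circ Q$ for some $f$. Restricting to a thin tube around $\mathcal M$ shows that $f\in H^1(\mathcal M)$.

By Proposition 3, inequality (5.10) now reads
$$
\int\langle H(2\zeta_f-\xi),\xi\rangle\,p\,d\mathfrak m\le E,
$$
and $\zeta_f\in L^2(p\,\mathfrak m)$. Since $C_c^1$ is dense in that space, we may let $\xi\to\zeta_f$. This gives $E_\sigma(f)\le E$. ∎

## 6 Proof of Theorem 6

If $\Sigma=\emptyset$, then $E_\sigma$ is local. Conversely, let $y_0\in\Sigma$, and choose smooth bumps $\phi,\phi'\ge0$ with disjoint supports, positive at $Q^+(y_0)$ and $Q^-(y_0)$ respectively. Then
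$$
E_\sigma(\phi,\phi')=-\int_\Sigma\frac{\phi(Q^+)\phi'(Q^-)+\phi(Q^-)\phi'(Q^+)}{|Q^+-Q^-|}\,p\,d\mathcal H^{d-1}<0,
$$
because $\Sigma$ is a hypersurface near $y_0$. So conditions 1 and 2 are equivalent.

The set of nearest points of $y$ is the intersection of $\mathcal M$ with a closed ball. Under condition 3 it cannot consist of exactly two points, so condition 3 implies condition 2.

Now suppose condition 3 fails, so that $\mathcal M\cap\bar B(y_0,r)=A_1\sqcup A_2$ with both sets compact and nonempty. After increasing $r$ slightly, we may assume that both meet the open ball. Consider
$$
O=\bigcup_{x\in\mathcal M,\ |x-y_0|<r}\{y:|y-x|+|y-y_0|<r\}.
$$
Each set in the union is open and convex, and contains $x$ and $y_0$. Thus $O$ is open, connected, and meets both $A_1$ and $A_2$. By the triangle inequality, every nearest point of every $y\in O$ lies in $A_1\cup A_2$.

Choose a smooth $\phi$ equal to $1$ near $A_1$ and to $0$ near $A_2$. If $\Sigma$ were empty, (3.2) would give $D(\phi\circ Q)=0$ on $O$, so $\phi\circ Q$ would be constant almost everywhere on $O$. But it equals $1$ near $A_1\cap O$ and $0$ near $A_2\cap O$. Hence condition 2 implies condition 3.

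Next, suppose a weighted Laplace–Beltrami operator $L$ has the eigenvalues and eigenspaces of $\Delta_\sigma$. Their resolvents are bounded on $L^2(\mathcal V)$ and agree on a dense subspace, so $L=\Delta_\sigma$. Then $E_\sigma(\phi,\phi')=\int\phi'L\phi\,d\nu_\sigma$ for smooth functions, and $E_\sigma$ is local.

Finally, let $m=1$, and suppose four points of $\mathcal M$ lie on no common circle or line. Their lifts $(x,|x|^2)$ are then affinely independent. Hence some function $\alpha|x|^2+\langle v,x\rangle+\beta$ alternates in sign at these points, taken in cyclic order. After a small perturbation and possibly a change of sign, $\alpha>0$. The set where this function is nonpositive is a ball that violates condition 3.

Under condition 3, therefore, $\mathcal M$ lies on the circle through any three of its non-collinear points. ∎

## 7 Proof of Theorem 7

The shifts in $t$ extend to rotations of $\mathbb R^4$ that preserve $\mathcal M$, $\mu$ and $p$. Hence $\nu_\sigma=\mu$, and the Fourier modes $e^{ijt}$ diagonalize $\Delta_\sigma$, with eigenvalues
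$$
\lambda(j)=E_\sigma(\cos jt)+E_\sigma(\sin jt).
$$

For the coordinate function $x^q$, formula (3.2) shows that $H\zeta_{x^q}$ is the $q$th column of $H$. Therefore
$$
E_\sigma(x^q)=\int H_{qq}\,p\,d\mathfrak m=-\int Q^q\,\partial_qp\,dy\le\frac1\sigma\max_{\mathcal M}|x^q| . \tag{7.1}
$$
Taking $q=1,2$ gives $\lambda(k)\le2/\sigma$. The map $w\mapsto w^r$ is $|r|$-Lipschitz on the unit circle, so both terms of (1.1) grow by a factor of at most $r^2$ under this composition. Thus
$$
\lambda(rk)\le2r^2/\sigma\qquad(r\in\mathbb Z). \tag{7.2}
$$

Now suppose $k\nmid j$, and let $u=e^{ijt}\circ Q$. The shift by $2\pi/k$ fixes the first two coordinates and rotates the last two. It multiplies $u$ by $e^{2\pi ij/k}\ne1$. Thus $u$ has mean zero on almost every disc $\{y'\}\times\mathbb D$, where $\mathbb D$ is the open unit disc.

Let $K=\mathbb D\times\mathbb D$. On $K$ we have $|u|=1$ and $p\ge c_\sigma$, uniformly for $\delta\le1$. The $L^1$ Poincaré inequality on these discs gives
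$$
\pi^2=\int_K|u|\le C\sum_{q=3,4}|D_qu|(K)\le C_\sigma\sum_{q=3,4}\int p\,d|D_qu| ,
$$
with constants independent of $\delta$ and $j$. By (3.2), Cauchy–Schwarz and (7.1), for $q=3,4$,
$$
\int p\,d|D_qu|\le\Big(\int H_{qq}\,p\,d\mathfrak m\Big)^{1/2}\lambda(j)^{1/2}\le\big(\delta\lambda(j)/\sigma\big)^{1/2}.
$$
Hence $\lambda(j)\ge c'_\sigma/\delta$ whenever $k\nmid j$, where $c'_\sigma>0$ depends only on $\sigma$.

Choose $\delta$ so small that $c'_\sigma/\delta>2k^2/\sigma$. By (7.2), at least $2k+1$ eigenvalues lie below every $\lambda(j)$ with $k\nmid j$. The eigenspaces of $\lambda_1,\dots,\lambda_{2k-1}$ are therefore spanned by modes whose frequencies are divisible by $k$.

For $2\le l\le2k-1$, the function $\varphi$ has frequency $\lfloor l/2\rfloor\in\{1,\dots,k-1\}$, so it is orthogonal to these eigenspaces. The points $Q(\bar x_i)$ are uniformly distributed and form $N$ independent blocks. Empirical inner products of Fourier modes thus converge in probability, and Theorem 5 gives the limit $\sqrt2$. ∎

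## Appendix A. Concentration estimates: proof of Proposition 8

Each of the finitely many events used below has probability tending to one, and $\mathcal A_N$ is their intersection.

**Natural data.** We use the coupling construction of Calder and García Trillos (2022). Choose
$$
t_N=o\big(\min\{s,N^{-1/(m+1)}\}\big)\quad\text{with}\quad Nt_N^m/\log N\to\infty .
$$
The Voronoi cells of a maximal $t_N/2$-separated subset of $\mathcal M$ have diameter at most $t_N$ and $\mu$-mass at least $ct_N^m$. Chernoff's inequality and a union bound give $\mu_N(A)/\mu(A)=1+o(1)$ uniformly over the cells $A$.

Define $\mu'$ by rescaling $\mu$ on each cell to have mass $\mu_N(A)$. Divide each cell into pieces of $\mu'$-mass $1/N$, and let $T$ send the pieces to the natural data in that cell. This proves (a).

For both $\mu$ and $\mu_N$, it follows that balls centered on $\mathcal M$ with radius $r\in[2t_N,1]$ have mass at least $cr^m$. For $r<2t_N$, a single atom of $\mu_N$ has mass $1/N\ge r^{m+1}$. Hence
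$$
\mu_*(B(x,r))\ge cr^{m+1}\qquad(x\in\operatorname{supp}\mu_*,\ 0<r\le1). \tag{A.1}
$$
We now condition on the natural data. The $\bar x_i$ are then independent, and $\mathbb E\vartheta_n=\hat p\,dy$.

**A lower bound on $a$.** Fix $r_0>0$ smaller than half the reach of $\mathcal M$. For $x'$ in an $h$-net of $\mathcal M$ of size at most $Ch^{-m}$, let
$$
S(x')=\{y:\operatorname{dist}(y,\mathcal M)<\min(s,r_0),\ |Q(y)-x'|\le h\}.
$$
This set has volume at least $ch^ms^{d-m}$. On it, $\hat p\ge cs^{m-d}$, because $\mu_N(B(Q(y),s))\ge cs^m$. Chernoff's inequality therefore gives $\vartheta_n(S(x'))\ge ch^m$ for all net points.

If $x\in\mathcal M$, $|x-x'|\le h$ and $y\in S(x')$, then
$$
|x-y|^2-|Q(y)-y|^2=|x-Q(y)|^2-2\langle y-Q(y),x-Q(y)\rangle\le Ch^2,
$$
since the normal component of a chord is quadratic in its length. As $Z(y)\le e^{-|Q(y)-y|^2/(2h^2)}$, we obtain $\pi_x(y)\ge c$. Thus
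$$
a(x)=\int\pi_x\,d\vartheta_n\ge ch^m\qquad(x\in\mathcal M), \tag{A.2}
$$
which proves (b).

**Discretizing $\tilde\mu$.** The measure $\tilde\mu$ depends on the augmented sample, so we approximate it within a finite family that does not. Let $\ell=\log(1/h)$ and $\delta=h^2/\ell^2$. Take a maximal $\delta$-separated set $\mathcal Z\subset\operatorname{supp}\mu_*$, so that $\#\mathcal Z\le C\delta^{-m}$. Write $x^\circ$ for a point of $\mathcal Z$ nearest to $x$.

By (A.1) and (A.2), the atoms of the image of $\tilde\mu$ under $x\mapsto x^\circ$ have masses in $[\beta,1]$, where $\beta=ch^m\delta^{m+1}$. Round each mass up to an integer power of $e^{1/\ell}$. The resulting measure belongs to a family $\mathcal T$ of at most $(C\ell^2)^{\#\mathcal Z}$ measures, determined by the natural data.

For $|y|\le\ell$ and $x\in\operatorname{supp}\mu_*$, we have $\kappa(x,y)=\kappa(x^\circ,y)e^{O(1/\ell)}$. Consequently, for $x,x'\in\operatorname{supp}\mu_*$, the function $\mathbf 1_{|y|\le\ell}\,\pi_x\pi_{x'}$ agrees up to a factor $e^{O(1/\ell)}$ with one of the functions
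$$
F(y)=\mathbf 1_{|y|\le\ell}\,\frac{\kappa(z,y)\kappa(z',y)}{\big(\int\kappa(\cdot,y)\,d\varpi\big)^2},\qquad z,z'\in\mathcal Z,\quad\varpi\in\mathcal T .
$$
These functions take values in $[0,\beta^{-2}]$, and the logarithm of their number is at most $C\delta^{-m}\ell$. Bernstein's inequality and a union bound give, simultaneously for all of them,
$$
\Big|\int F\,d\vartheta_n-\int F\hat p\Big|\le\frac1\ell\int F\hat p+\frac{C\ell^2\delta^{-m}}{n\beta^2}.
$$
The last term is at most $C\ell^{6m+6}h^{-8m-4}/n$, which is $o(h^{m+2})$ by Assumption 4.

**The region $|y|>\ell$.** On the ball of radius $h^2/(1+|y|)$ around $x\in\operatorname{supp}\mu_*$, we have $\kappa(\cdot,y)\ge c\,\kappa(x,y)$. Thus (A.1) and (A.2) give
$$
\pi_x(y)\le Ch^{-3m-2}(1+|y|)^{m+1}.
$$
The square of this deterministic bound has $\hat p$-integral $O(e^{-c\ell^2})$ over $|y|>\ell$. By Markov's inequality, its $\vartheta_n$-integral over this region is $o(h^{m+2})$.

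Combining the two regions, uniformly over $x,x'\in\operatorname{supp}\mu_*$,
$$
\Big|\int\pi_x\pi_{x'}\,d\vartheta_n-\int\pi_x\pi_{x'}\,\hat p\Big|\le o(1)\Big(\int\pi_x\pi_{x'}\,d\vartheta_n+h^{m+2}\Big).
$$
Multiply by $(f(x)-f(x'))^2/(2h^2)$, or by $f(x)^2$, and integrate against $\tilde\mu\otimes\tilde\mu$. We have $\tilde\mu(\mathcal M)\le1$, and (A.2) gives $h^m\int f^2d\tilde\mu\le C\|f\|_N^2$. Both estimates in (c) follow. ∎

## Appendix B. Geometry of the nearest-point projection

### B.1 Proof of Lemma 2

Suppose all nearest points of $y_0$ are nondegenerate. They are finite in number and extend to smooth branches $x^{(j)}(y)$ of local minimizers. By compactness, these branches include every nearest point of every $y$ close to $y_0$. Locally,
$$
\psi=\max_j\psi^{(j)},\qquad\psi^{(j)}(y)=\langle x^{(j)}(y),y\rangle-\tfrac12|x^{(j)}(y)|^2,\qquad\nabla\psi^{(j)}=x^{(j)} .
$$
With one or two branches, this gives the assertions about openness, $\Sigma$ and $Q$. Three distinct points on a sphere are not collinear, so triple ties near $y_0$ lie in finitely many submanifolds of codimension two. It remains to show that the points with a degenerate nearest point form an $\mathcal H^{d-1}$-null set.

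In a chart $X(w)$ of $\mathcal M$, let $F(w,y)=\frac12|X(w)-y|^2$. The set $\mathcal C=\{\partial_wF=0\}$ is a $d$-dimensional manifold. The differential of the projection $\mathcal C\to\mathbb R^d$, $(w,y)\mapsto y$, has kernel $\ker\partial_w^2F\times\{0\}$. By (F1), the points where this kernel has dimension at least two have $\mathcal H^{d-1}$-null image.

Consider a minimizer at which $\ker\partial_w^2F$ is spanned by a unit vector $v$. The least eigenvalue $\lambda$ of $\partial_w^2F$ is simple, hence smooth, nearby. The vectors $(0,y-X(w))$ and $(v,0)$ are tangent to $\mathcal C$, and the derivatives of $\lambda$ along them are, respectively,
$$
-\langle y-X,\partial^2X[v,v]\rangle=-|dX(v)|^2\ne0,\qquad\partial_w^3F[v,v,v]=0 .
$$
The last equality holds because $t\mapsto F(w+tv,y)$ has a minimum at $0$ with vanishing second derivative.

Thus $\{\lambda=0\}$ is locally a hypersurface of $\mathcal C$, and $(v,0)$ is tangent to it at every such minimizer. The projection restricted to this hypersurface has rank at most $d-2$ at these points. A countable cover and (F1) finish the proof. ∎

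### B.2 Proof of Proposition 3

The normal map $(x,v)\mapsto x+v$ has Jacobian $|\det(I-S_v)|\le C(1+|v|)^m$. Hence, for nonnegative $\chi$ and $F$,
$$
\int\chi(Q(y))\,F(\operatorname{dist}(y,\mathcal M))\,dy\le C\int\chi\,d\mathcal V\int_{\mathbb R^{d-m}}F(|v|)(1+|v|)^m\,dv . \tag{B.1}
$$
Since $\mu(B(y,r))\le Cr^m$, we have
$$
p(y)\le C\sigma^{m-d}e^{-\operatorname{dist}(y,\mathcal M)^2/(4\sigma^2)},
$$
with $C$ independent of $\sigma$. Together with (B.1), this gives the uniform upper bound on $\nu_\sigma$. On a thin tube, $p\ge c$, the Jacobian is at least $\frac12$, and $\nabla Q\ge\frac12\Pi_Q$. This gives the lower bounds on $\nu_\sigma$ and $E_\sigma$.

For a function $\chi$ on $\mathcal M$, write $\bar\chi=\chi(Q)$ on $\Omega$ and $\bar\chi=\frac12(\chi(Q^+)+\chi(Q^-))$ on $\Sigma$. If $\chi\in C^1$, then
$$
\operatorname{div}\big(\chi(Q)(y-Q)\big)=d\cdot\chi(Q)\,dy-\bar\chi\,\mathfrak m .
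$$
On $\Omega$ this uses $\nabla Q\,(y-Q)=0$. On $\Sigma$ it uses $\langle y-Q^\pm,\mathsf e\rangle=\mp\frac12|Q^+-Q^-|$.

The Gaussian decay of $p$ allows us to pair this identity with $p$. For $\chi\ge0$, (B.1) then gives
$$
\int\bar\chi\,p\,d\mathfrak m=\int\chi(Q)\big(d\cdot p+\langle y-Q,\nabla p\rangle\big)\,dy\le C\int\chi\,d\mathcal V . \tag{B.2}
$$
This is an inequality between finite measures on $\mathcal M$, so it extends to all nonnegative Borel functions $\chi$.

For $f\in C^1$, take $G$ from (F3). Then $|\zeta_f|^2\le4\,\overline{G^2}$, and (B.2) yields
$$
\int|\zeta_f|^2p\,d\mathfrak m\le C\|\nabla f\|_{L^2}^2 .
$$
By (B.2), the preimages of a $\mathcal V$-null set under $Q$ and $Q^\pm$ are $\mathfrak m$-null. Thus $\zeta_f$ is well defined for $f\in H^1$. Approximate such an $f$ by $C^1$ functions that converge in $H^1$ and, together with their gradients, almost everywhere. The bounds and (3.2) pass to the limit. ∎
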